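\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\ns}[1]{\n{#1}^2}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\ave}{\frac1n\sum_{i=1}^n}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\eps}{\epsilon}
\newcommand{\AGD}{\texttt{AGD}\xspace}
\newcommand{\EnD}{\texttt{EnD}\xspace}
\newcommand{\EnDS}{\texttt{EnDS}\xspace}
\newcommand{\FedAvg}{\texttt{FedAvg}\xspace}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{\EnD and \EnDS: Gradient Diversity Determines the Communication Complexity of Convex Federated Optimization}
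\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many communication rounds are needed to minimize an average of smooth convex functions under the standard $(G,B)$ bound on gradient dissimilarity. Let $L$ be the smoothness constant, $D$ the initial distance to a solution, $\eps$ the accuracy and $Q=LD^2/\eps$. When $B$ and $Q$ exceed universal constants, the answer is
\[
\Theta\left(\min\left\{\sqrt Q,\ \frac{GD}{\eps}+B\log\left(e+\frac{Q}{B^2}\right)\right\}\right).
\]
The upper bound comes from a new method, \EnD, and the lower bound holds for all randomized algorithms. For $G=0$ and fixed $B$, this improves the known dependence on $L$ exponentially. The proof rests on a proximal inequality resembling the rule that a step size can be multiplied by the gradient diversity \citep{horvath2022}. The same tool shows that local steps provably save communication for unmodified \FedAvg. Finally, a second method, \EnDS, needs only $\cO(B\log^3(2Q))$ rounds when the adjusted gradient diversity is at most $B^2$, however large the local gradients are at the solution.
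\end{abstract}

\section{Introduction}
Suppose that $n$ clients want to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x)=\ave f_i(x)\Big\},
\end{equation}
where $f_i$ is convex, $L$-smooth and accessible only to client $i$. Local computation is cheap, and the cost of a method is its number $R$ of communication rounds. Accelerated gradient descent \citep{nesterov2004} uses one gradient per client and round. Started within distance $D$ of a solution, it reaches accuracy $\eps$ in $\cO(\sqrt{LD^2/\eps})$ rounds. Methods such as \FedAvg \citep{mcmahan2017} and \texttt{FedProx} \citep{li2020} work more between rounds in the hope of communicating less.

This can succeed only if the local functions are related. One of the most common assumptions is \textbf{bounded gradient dissimilarity} \citep{karimireddy2020},
\begin{equation}\label{eq:bgd}
\ave\ns{\nabla f_i(x)}\le G^2+B^2\ns{\nabla f(x)}\qquad\text{for all }x\in\R^d.
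\end{equation}
With $G=0$, it bounds the gradient diversity of \citet{yin2018} by $B^2$, as in \citet{li2020} and \citet{haddadpour2019}. With $B=1$, it is a uniform heterogeneity bound of the kind used by \citet{woodworth2020}.

To our knowledge, the optimal number of rounds under \eqref{eq:bgd} has remained open, including in these two cases. The guarantee of \citet{karimireddy2020} for \FedAvg is $\cO(\sqrt L\,GD^2/\eps^{3/2}+B^2LD^2/\eps)$ rounds, which does not improve on gradient descent. For $B=1$, \citet{woodworth2020} showed that local steps help when $G$ is small. In the same case, \citet{hou2022} obtained an error of $\min\{LD^2/R^2,\sqrt{LGD^3}/R\}$ up to logarithms, against a lower bound of order $\min\{LD^2/R^2,GD/R^{5/2}\}$.

More is known under other assumptions. If heterogeneity is bounded only at the solution, the error $LD^2/R^2$ cannot be improved, even when all clients share a minimizer \citep{patel2024}. For $\mu$-strongly convex problems, control variates let local methods match the accelerated factor $\sqrt{L/\mu}$ \citep{mishchenko2022}. Fewer rounds suffice when the local Hessians are close \citep{shamir2014,arjevani2015,kovalev2022}. They also suffice when all clients sample from one interpolating distribution and may reuse their samples \citep{novoselov2026}.

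Gradient diversity also appears in work on a different question. \citet{horvath2022} designed adaptive learning rates for minibatch \texttt{SGD}. They subtract from each loss its linearization at the solution, and then multiply the step size by the diversity of the resulting gradients. We show that a proximal inequality resembling this scaling settles the communication problem.

\section{Contributions}
The usual analyses of local methods use \eqref{eq:bgd} to limit how far the clients drift apart. They then convert drift into error through smoothness, which forces short local steps. We allow long local steps and apply \eqref{eq:bgd} at a single proximal point of $f$, which no client has to compute. This leads to the following results.
\begin{itemize}
\item \textbf{Scaling by diversity}: The average of the local Moreau envelopes with step size $\gamma$ dominates the envelope of $f$ with step size $B^2\gamma$, up to an error of $\gamma G^2/2$ (Lemma~\ref{lem:scaling}). No smoothness constant appears.
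\item \textbf{Local steps help}: If $G=0$ and $f$ is $\mu$-strongly convex, \FedAvg with $K$ local steps needs $\cO\big((B^2\log(eK)+\frac{L}{\mu K})\log\frac1\eps\big)$ rounds (Theorem~\ref{thm:fedavg}).
\item \textbf{\EnD}: This method needs $\cO(GD/\eps+B\log(e+Q/B^2))$ rounds. Its number of local gradients is within a logarithm of that of accelerated gradient descent (Theorem~\ref{thm:end}).
\item \textbf{Optimality}: The better of \EnD and accelerated gradient descent is optimal up to a universal constant for $B\ge18$, and up to a further additive logarithm for $1\le B<18$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
\item \textbf{\EnDS}: If the adjusted diversity of \citet{horvath2022} is at most $B^2$, then $\cO(B\log^3(2Q))$ rounds suffice, even when the clients share no minimizer (Theorem~\ref{thm:ends}).
\end{itemize}

\section{Notations and Assumptions}
We write $\fs=\min f$ and $Q=LD^2/\eps$. We assume $Q\ge1$, since otherwise the starting point is already accurate enough.

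\begin{assumption}[Convexity and smoothness]\label{ass:basic}
Each $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient. The function $f$ has a minimizer $\xs$ with $\n{x^0-\xs}\le D$.
\end{assumption}

\begin{assumption}[Bounded dissimilarity]\label{ass:bgd}
Inequality \eqref{eq:bgd} holds with $G\ge0$ and $B\ge1$.
\end{assumption}

\begin{assumption}[Bounded adjusted diversity]\label{ass:adj}
For some $B\ge1$ and all $x\in\R^d$,
\[
\ave\ns{\nabla f_i(x)-\nabla f_i(\xs)}\le B^2\ns{\nabla f(x)}.
\]
\end{assumption}

If $f$ is $\mu$-strongly convex, the left side above is at most $2L(f(x)-\fs)\le\frac L\mu\ns{\nabla f(x)}$. So Assumption~\ref{ass:adj} always holds with $B^2=L/\mu$, but $B$ can be far smaller. For example, split $x$ into blocks and let $f_i(x)=\sum_jc_{ij}h_j(x_j)+\ip{b_i,x}$, where $\sum_ib_i=0$, $c_{ij}\in[0,2]$ and $\frac1n\sum_ic_{ij}=1$. Then $B^2\le2$ for any smooth convex $h_j$, although the local Hessians can differ by order $L$.

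\begin{definition}[Algorithms]\label{def:alg}
In each round, every client makes at most $K$ adaptive queries for the value, gradient or proximal map of its own function. All information is then shared. Queries and output may be arbitrary measurable functions of the available information and a random seed. The number $K$ is any finite number that does not depend on $d$.
\end{definition}

\begin{definition}[Envelopes]
For a differentiable convex $\phi$ and $\gamma>0$, let
\[
M_\gamma\phi(y)=\min_u\Big\{\phi(u)+\frac{\ns{u-y}}{2\gamma}\Big\},
\]
and let $\prox_{\gamma\phi}(y)$ be the minimizer. The averaged local envelope is $\Phi_\gamma=\ave M_\gamma f_i$.
\end{definition}

We use the following standard facts \citep{bauschke2017}. The function $M_\gamma\phi$ is convex, $1/\gamma$-smooth, at most $\phi$, and nonincreasing in $\gamma$. For $p=\prox_{\gamma\phi}(y)$, we have $\nabla M_\gamma\phi(y)=(y-p)/\gamma=\nabla\phi(p)$ and $\n{\nabla\phi(p)}\le\n{\nabla\phi(y)}$. If $u$ minimizes $\phi$, then $\ns{p-u}+\ns{y-p}\le\ns{y-u}$.

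\section{Gradient Diversity and Communication Complexity}
This section states the methods and their guarantees. All proofs are in the supplementary materials.

\subsection{Scaling the Proximal Step by Diversity}
Averaging the local proximal points is a gradient step on $\Phi_\gamma$ \citep{pathak2020,li2024}. The next lemma relates this function to $f$.

\begin{lemma}\label{lem:scaling}
Under Assumptions~\ref{ass:basic} and \ref{ass:bgd}, for every $\gamma>0$ and $y\in\R^d$,
\begin{equation}\label{eq:scaling}
M_{B^2\gamma}f(y)-\frac{\gamma G^2}{2}\ \le\ \Phi_\gamma(y)\ \le\ f(y).
\end{equation}
\end{lemma}

The step size $B^2\gamma$ is the local step size multiplied by the diversity bound. The left inequality loses nothing, since expanding it to first order in $\gamma$ gives back \eqref{eq:bgd}. For quadratics with $G=0$ and $\gamma\to\infty$, it becomes a form of the stable decomposition lemma of \citet{lions1988}.

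\subsection{Local Steps under Overparameterization: \FedAvg}
Let $G=0$, so that $\xs$ minimizes every $f_i$. In one round, client $i$ takes $K$ gradient steps of size $1/L$ from $x$ and arrives at $x-\Delta_i$. The server sets
\begin{equation}\label{eq:fedavg}
x^+=x-\alpha\bar\Delta,\qquad\text{where}\quad\bar\Delta=\ave\Delta_i,\quad\alpha>0,\quad\alpha\ns{\bar\Delta}\le\ave\ns{\Delta_i}.
\end{equation}
The choice $\alpha=1$ is always allowed and gives \FedAvg. The largest allowed $\alpha$ is the diversity of the local updates. It gives the scaling of \citet{horvath2022} when $K=1$, and is close to the server step of \citet{jhunjhunwala2023}.

\begin{theorem}\label{thm:fedavg}
Suppose that Assumptions~\ref{ass:basic} and \ref{ass:bgd} hold with $G=0$ and that $f$ is $\mu$-strongly convex. With $H_K=\sum_{t=1}^K1/t$, the update \eqref{eq:fedavg} satisfies
\[
\ns{x^+-\xs}\le\left(1-\frac{\alpha}{B^2H_K+L/(\mu K)}\right)\ns{x-\xs}.
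\]
\end{theorem}

The bound on the number of rounds thus falls in proportion to $1/K$ until the diversity term takes over. With $K=\lceil L/\mu\rceil$, the factor $B^2L/\mu$ of \citet{karimireddy2020} becomes $\cO(B^2\log(eL/\mu))$. \citet{qin2022} obtain a gain from local steps when every $f_i$ is strongly convex, in which case each client could find $\xs$ alone. Here only the average has to be strongly convex.

\subsection{Envelope Descent: \EnD}
Our methods call the version of Nesterov's method in Algorithm~\ref{alg:agd}. If we run it for $T$ rounds on $\Phi_\gamma$ and apply Lemma~\ref{lem:scaling}, we move from $x$ to a point $x^+$ with
\[
M_{B^2\gamma}f(x^+)\le M_{T^2\gamma/8}f(x)+\frac{\gamma G^2}{2}.
\]
So $\cO(B)$ rounds divide the parameter of the envelope by four while nearly preserving its value. \EnD (Algorithm~\ref{alg:end}) starts from a parameter so large that $x^0$ already nearly minimizes the envelope. It then lowers the parameter in stages.

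\begin{algorithm}[t]
\caption{$\AGD(x,\gamma,T)$ with a given oracle}\label{alg:agd}
\begin{algorithmic}
\State $w_0=z_0=x$
\For{$t=0,\dots,T-1$}
\State $\theta_t=\frac{2}{t+2}$, \quad $y_t=(1-\theta_t)w_t+\theta_tz_t$, \quad $g_t=$ reply of the oracle at $y_t$
\State $z_{t+1}=z_t-\gamma\frac{t+1}{4}g_t$, \quad $w_{t+1}=(1-\theta_t)w_t+\theta_tz_{t+1}$
\EndFor
\State \Return $w_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Envelope Descent (\EnD)}\label{alg:end}
\begin{algorithmic}
\State $S=\max\{0,\lceil\log_4(Q/B^2)\rceil\}$, \quad $\Gamma_s=4^{-s}D^2/\eps$
\For{$s=0,\dots,S-1$}
\State $T_s=\lceil6\max\{B,\,2^{-s/2}GD/\eps\}\rceil$, \quad $\gamma_s=8\Gamma_s/T_s^2$, \quad $\delta_s=2^{-s}\eps/(8T_s)$
\State $x^{s+1}=\AGD(x^s,\gamma_s,T_s)$, where the reply at $y$ is $\ave\nabla f_i(x_i)$
\State \qquad and client $i$ chooses any $x_i$ with $\ns{x_i+\gamma_s\nabla f_i(x_i)-y}\le\gamma_s\delta_s$
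\EndFor
\State \Return $\hat x=\AGD(x^S,2/L,\lceil2B\rceil)$, where the reply at $y$ is $\nabla f(y)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:end}
Under Assumptions~\ref{ass:basic} and \ref{ass:bgd}, \EnD returns $\hat x$ with $f(\hat x)-\fs\le\eps$ after at most
\[
21\,\frac{GD}{\eps}+7B(S+1)=\cO\left(\frac{GD}{\eps}+B\log\Big(e+\frac{Q}{B^2}\Big)\right)
\]
rounds. If $\max\{B,GD/\eps\}\le\sqrt Q$, it can be implemented with $\cO(\sqrt Q\log(2nQ))$ gradient evaluations per client in total.
\end{theorem}

When the last condition fails, accelerated gradient descent is already as good in rounds. The closest earlier method is that of \citet{arjevani2015}, who accelerate on local envelopes when each $f_i$ is Lipschitz. Decreasing a smoothing parameter in stages is also known \citep{allenzhu2016}. Both arguments need the envelope to be uniformly close to $f$, which fails under \eqref{eq:bgd}. Lemma~\ref{lem:scaling} replaces that requirement.

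\begin{corollary}\label{cor:sc}
If in addition $f$ is $\mu$-strongly convex and $\eps\le\mu D^2$, then $\cO\big(G/\sqrt{\mu\eps}+B\log(e+Q)\big)$ rounds suffice.
\end{corollary}

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Fix an even $n$ and the parameters $L,D,G,B,K,R$. There is a dimension $d$ in which the following holds for every $R$-round algorithm as in Definition~\ref{def:alg}.
\begin{enumerate}
\item[(a)] On some problem satisfying Assumptions~\ref{ass:basic} and \ref{ass:bgd},
\[
\mathbb E f(\hat x)-\fs\ge\frac1{128}\min\Big\{\frac{LD^2}{(R+1)^2},\frac{GD}{R+1}\Big\}.
\]
\item[(b)] If $B\ge18$, then on some problem satisfying Assumptions~\ref{ass:basic}--\ref{ass:adj} with $G=0$,
\[
\mathbb E f(\hat x)-\fs\ge\frac{LD^2}{B^2}\,e^{-36R/B}.
\]
\end{enumerate}
\end{theorem}

The construction splits a chain between two groups of clients, following \citet{arjevani2015}. It hides the links with random directions and flat regions, following \citet{woodworth2016}. Part (a) is essentially a smoothed form of their bounds for Lipschitz functions. Part (b) also requires control of the gradient diversity on the whole space.

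\begin{corollary}\label{cor:minimax}
Let $n$ be even, $B\ge18$ and $Q\ge36^2$. The least number of rounds that guarantees expected error $\eps$ under Assumptions~\ref{ass:basic} and \ref{ass:bgd}, in every dimension, is
\[
\Theta\left(\min\left\{\sqrt Q,\ \frac{GD}{\eps}+B\log\Big(e+\frac{Q}{B^2}\Big)\right\}\right).
\]
\end{corollary}

For $1\le B<18$, Theorems~\ref{thm:end} and \ref{thm:lower}(a) give the complexity $\Theta(\min\{\sqrt Q,GD/\eps\})$ up to an additive $\cO(\log(e+Q))$. At $B=1$, this closes the polynomial gap left by \citet{hou2022}.

\subsection{Beyond Overparameterization: \EnDS}
Under Assumption~\ref{ass:adj}, the functions $f_i-\ip{\nabla f_i(\xs),\cdot}$ have average $f$ and satisfy \eqref{eq:bgd} with $G=0$. The shifts $\nabla f_i(\xs)$ are unknown, but the assumption says that they can be estimated at any $x$ with error at most $B\n{\nabla f(x)}$. \EnDS (Algorithm~\ref{alg:ends}) uses such an estimate to halve $\n{\nabla f(x)}$, and then estimates the shifts again.

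Let $\mathcal V=\{s\in(\R^d)^n:\sum_is_i=0\}$, with the norm $\ns{s}_{\mathcal V}=\ave\ns{s_i}$. Given $y$ and $\Gamma$, put
\[
u_i(s)=\prox_{\Gamma f_i}(y+\Gamma s_i),\qquad\bar u(s)=\ave u_i(s).
\]
The routine $\texttt{Dual}(y,\Gamma,s,T)$ computes $s^+=\AGD(s,2/\Gamma,T)$ in $\mathcal V$, with the oracle $s'\mapsto(u_i(s')-\bar u(s'))_{i=1}^n$, and returns $\bar u(s^+)$. It takes $T+1$ rounds.

\begin{algorithm}[t]
\caption{Envelope Descent with Shifts (\EnDS)}\label{alg:ends}
\begin{algorithmic}
\State $J=\lceil\log_2(16Q)\rceil$, \quad $T=\lceil48BJ\rceil$, \quad $x=x^0$
\While{$\n{\nabla f(x)}>\eps/(2D)$}
\State $\eta=\n{\nabla f(x)}$, \quad $s_i=\nabla f_i(x)-\nabla f(x)$, \quad $\Gamma_j=2^{-j}\cdot8D/\eta$, \quad $y_0=x$
\State $y_{j+1}=\texttt{Dual}(y_j,\Gamma_j,s,T)$ for $j=0,\dots,J-1$
\State $x=y_J$
\EndWhile
\State \Return $\hat x=x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ends}
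Under Assumptions~\ref{ass:basic} and \ref{ass:adj}, \EnDS returns $\hat x$ with $f(\hat x)-\fs\le\eps$ after $\cO(B\log^3(2Q))$ rounds.
\end{theorem}

Up to logarithms, the adjusted diversity $B^2$ thus takes the place of the condition number $L/\mu$, which it never needs to exceed. By Theorem~\ref{thm:lower}(b), the linear dependence on $B$ is optimal for $18\le B\le\sqrt Q/2$. The parts of the method have precedents. The shifts are those of \citet{shamir2014}, and \texttt{Dual} is accelerated dual ascent as in \citet{scaman2017}. Increasing the regularization to obtain a small gradient follows \citet{allenzhu2018}.

\section{Conclusion}
Scaling a proximal step by the gradient diversity gives the optimal communication complexity of convex federated optimization under bounded dissimilarity. It also shows that this first-order assumption is enough for local computation to save an exponential factor in the dependence on smoothness.

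We have not determined the additive logarithm for $B<18$, nor the right power of the logarithm in Theorem~\ref{thm:ends}. Our analysis assumes noiseless gradients and full participation, and \EnD and \EnDS take the problem constants as input. Removing these restrictions is a natural next step.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{allenzhu2018} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem[Allen-Zhu and Hazan(2016)]{allenzhu2016} Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. \emph{NeurIPS}, 2016.
\bibitem[Arjevani and Shamir(2015)]{arjevani2015} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem[Bauschke and Combettes(2017)]{bauschke2017} H. Bauschke and P. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2nd edition, 2017.
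\bibitem[Devolder et al.(2014)]{devolder2014} O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146, 2014.
\bibitem[Haddadpour and Mahdavi(2019)]{haddadpour2019} F. Haddadpour and M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv preprint, 2019.
\bibitem[Horv\'ath et al.(2022)]{horvath2022} S. Horv\'ath, K. Mishchenko and P. Richt\'arik. Adaptive learning rates for faster stochastic gradient methods. arXiv:2208.05287, 2022.
\bibitem[Hou et al.(2022)]{hou2022} C. Hou, K. Thekumparampil, G. Fanti and S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. \emph{ICLR}, 2022.
\bibitem[Jhunjhunwala et al.(2023)]{jhunjhunwala2023} D. Jhunjhunwala, S. Wang and G. Joshi. FedExP: Speeding up federated averaging via extrapolation. \emph{ICLR}, 2023.
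\bibitem[Karimireddy et al.(2020)]{karimireddy2020} S. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem[Kovalev et al.(2022)]{kovalev2022} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. \emph{NeurIPS}, 2022.
\bibitem[Li et al.(2024)]{li2024} H. Li, K. Acharya and P. Richt\'arik. The power of extrapolation in federated learning. \emph{NeurIPS}, 2024.
\bibitem[Li et al.(2020)]{li2020} T. Li, A. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar and V. Smith. Federated optimization in heterogeneous networks. \emph{MLSys}, 2020.
\bibitem[Lions(1988)]{lions1988} P.-L. Lions. On the Schwarz alternating method I. \emph{First International Symposium on Domain Decomposition Methods for Partial Differential Equations}, 1988.
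\bibitem[McMahan et al.(2017)]{mcmahan2017} B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Mishchenko et al.(2022)]{mishchenko2022} K. Mishchenko, G. Malinovsky, S. Stich and P. Richt\'arik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! \emph{ICML}, 2022.
\bibitem[Nesterov(2004)]{nesterov2004} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Novoselov et al.(2026)]{novoselov2026} K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.
\bibitem[Patel et al.(2024)]{patel2024} K. Patel, M. Glasgow, A. Zindari, L. Wang, S. Stich, Z. Cheng, N. Joshi and N. Srebro. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. \emph{COLT}, 2024.
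\bibitem[Pathak and Wainwright(2020)]{pathak2020} R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. \emph{NeurIPS}, 2020.
\bibitem[Qin et al.(2022)]{qin2022} T. Qin, S. R. Etesami and C. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv preprint, 2022.
\bibitem[Scaman et al.(2017)]{scaman2017} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem[Shamir et al.(2014)]{shamir2014} O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. \emph{ICML}, 2014.
\bibitem[Woodworth and Srebro(2016)]{woodworth2016} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Woodworth et al.(2020)]{woodworth2020} B. Woodworth, K. Patel and N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
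\bibitem[Yin et al.(2018)]{yin2018} D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran and P. Bartlett. Gradient diversity: A key ingredient for scalable distributed learning. \emph{AISTATS}, 2018.
\end{thebibliography}

\clearpage
\appendix
\part*{Supplementary Materials}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:scaling}}
\begin{proof}
The right inequality follows from $M_\gamma f_i\le f_i$. For the left one, replace $f_i$ by its linearization at an arbitrary point $p$ in the definition of the envelope. This gives
\begin{equation}\label{eq:tangent}
M_\gamma f_i(y)\ge f_i(p)+\ip{\nabla f_i(p),y-p}-\frac\gamma2\ns{\nabla f_i(p)}.
\end{equation}
Choose $p=\prox_{B^2\gamma f}(y)$ and $v=\nabla f(p)$, so that $y-p=B^2\gamma v$. Averaging over $i$,
\begin{align*}
\Phi_\gamma(y)&\overset{\eqref{eq:bgd}}{\ge}f(p)+B^2\gamma\ns v-\frac\gamma2\left(G^2+B^2\ns v\right)\\
&=f(p)+\frac{\ns{y-p}}{2B^2\gamma}-\frac{\gamma G^2}{2}=M_{B^2\gamma}f(y)-\frac{\gamma G^2}{2}.\qedhere
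\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fedavg}}
\begin{proof}
Since $G=0$, every $\nabla f_i(\xs)$ vanishes. After subtracting constants, we may assume $f_i(\xs)=0$. Fix a client with iterates $x_0=x,\dots,x_K$. Write $g_t=\nabla f_i(x_t)$ and $W_i=\frac1L\sum_{t<K}f_i(x_t)$.

Smoothness and convexity give $\ip{g_t,x_t-\xs}\ge f_i(x_t)+\ns{g_t}/(2L)$. Hence $\ns{x_{t+1}-\xs}\le\ns{x_t-\xs}-\frac2Lf_i(x_t)$. Summing over $t$ and substituting $x_K=x-\Delta_i$,
\[
2\ip{\Delta_i,x-\xs}\ge\ns{\Delta_i}+2W_i.
\]
We average this inequality and use the restriction on $\alpha$ in \eqref{eq:fedavg}:
\begin{equation}\label{eq:progress}
\ns{x^+-\xs}=\ns{x-\xs}-2\alpha\ip{\bar\Delta,x-\xs}+\alpha^2\ns{\bar\Delta}\le\ns{x-\xs}-2\alpha\cdot\ave W_i.
\end{equation}

Next we bound $W_i$ from below. The Cauchy--Schwarz inequality, the descent inequality $\ns{g_t}\le2L(f_i(x_t)-f_i(x_{t+1}))$ and summation by parts give
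\[
\ns{\Delta_i}\le\frac{H_K}{L^2}\sum_{t<K}(t+1)\ns{g_t}\le2H_K\Big(W_i-\frac KLf_i(x_K)\Big).
\]
With $\gamma=KH_K/L$, this reads
\[
W_i\ge\frac KL\Big(f_i(x_K)+\frac{\ns{x_K-x}}{2\gamma}\Big)\ge\frac KLM_\gamma f_i(x).
\]
By Lemma~\ref{lem:scaling}, $\ave W_i\ge\frac KLM_{B^2\gamma}f(x)$. Finally, strong convexity implies, for all $\Gamma>0$,
\begin{equation}\label{eq:growth}
M_\Gamma f(x)-\fs\ge\min_u\Big\{\frac\mu2\ns{u-\xs}+\frac{\ns{u-x}}{2\Gamma}\Big\}=\frac{\ns{x-\xs}}{2(\Gamma+1/\mu)}.
\end{equation}
Taking $\Gamma=B^2\gamma$ and substituting into \eqref{eq:progress} proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:end}}
We need the usual guarantee for an inexact oracle \citep{devolder2014}, with an arbitrary comparison point. We include its proof.

\begin{lemma}\label{lem:agd}
Suppose that each reply $g_t$ in $\AGD(x,\gamma,T)$ is the gradient of an affine function $m_t$ with
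\begin{equation}\label{eq:model}
m_t(u)\le\phi(u)\le m_t(u)+\frac{\ns{u-y_t}}{\gamma}+\delta\qquad\text{for all }u.
\end{equation}
Then, with $A_t=t(t+1)/8$, for all $u$ and $t\le T$,
\begin{equation}\label{eq:potential}
A_t(\phi(w_t)-\phi(u))+\frac{\ns{z_t-u}}{2\gamma}\le\frac{\ns{x-u}}{2\gamma}+tA_t\delta.
\end{equation}
In particular, $\phi(w_T)\le\phi(u)+4\ns{x-u}/(\gamma T^2)+T\delta$.
\end{lemma}
\begin{proof}
Let $a_t=(t+1)/4$. Then $A_{t+1}=A_t+a_t$, $\theta_t=a_t/A_{t+1}$ and $A_{t+1}\theta_t^2\le\frac12$. Since $w_{t+1}-y_t=\theta_t(z_{t+1}-z_t)$ and $z_{t+1}=z_t-\gamma a_tg_t$,
\begin{align*}
A_{t+1}\phi(w_{t+1})&\le A_tm_t(w_t)+a_tm_t(z_{t+1})+\frac{\ns{z_{t+1}-z_t}}{2\gamma}+A_{t+1}\delta\\
&=A_tm_t(w_t)+a_tm_t(u)+\frac{\ns{z_t-u}-\ns{z_{t+1}-u}}{2\gamma}+A_{t+1}\delta.
\end{align*}
Use $m_t\le\phi$ and sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:end}]
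\emph{The oracle.} Fix a stage $s$ and a query $y$. Write $\gamma=\gamma_s$ and $v_i=\nabla f_i(x_i)$, and let
\[
\ell_i(u)=f_i(x_i)+\ip{v_i,u-x_i}-\frac\gamma2\ns{v_i}.
\]
By \eqref{eq:tangent} and the condition on $x_i$,
\begin{align*}
\ell_i(u)\le M_\gamma f_i(u)&\le f_i(x_i)+\frac{\ns{u-x_i}}{2\gamma}=\ell_i(u)+\frac{\ns{u-x_i-\gamma v_i}}{2\gamma}\\
&\le\ell_i(u)+\frac{\ns{u-y}}{\gamma}+\delta_s.
\end{align*}
Averaging shows that \eqref{eq:model} holds with $\phi=\Phi_\gamma$ and $\delta=\delta_s$.

\emph{Accuracy.} The choice of parameters gives
\begin{equation}\label{eq:params}
B^2\gamma\le\frac{8}{36}\Gamma_s\le\Gamma_{s+1},\qquad\frac{\gamma G^2}{2}+T_s\delta_s\le\frac{2^{-s}\eps}{9}+\frac{2^{-s}\eps}{8}\le\frac{2^{-s}\eps}{4}.
\end{equation}
In Lemma~\ref{lem:agd}, use $\Phi_\gamma(u)\le f(u)$ and $\gamma T_s^2=8\Gamma_s$, and minimize over $u$. This yields $\Phi_\gamma(x^{s+1})\le M_{\Gamma_s}f(x^s)+T_s\delta_s$. Therefore
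\[
M_{\Gamma_{s+1}}f(x^{s+1})\overset{\eqref{eq:params}}{\le}M_{B^2\gamma}f(x^{s+1})\overset{\eqref{eq:scaling}}{\le}\Phi_\gamma(x^{s+1})+\frac{\gamma G^2}{2}\overset{\eqref{eq:params}}{\le}M_{\Gamma_s}f(x^s)+\frac{2^{-s}\eps}{4}.
\]
Since $M_{\Gamma_0}f(x^0)\le\fs+D^2/(2\Gamma_0)=\fs+\eps/2$, we obtain $M_{\Gamma_S}f(x^S)\le\fs+\eps$.

In the last call, \eqref{eq:model} holds with $\phi=f$, $\gamma=2/L$ and $\delta=0$. As $\Gamma_S\le B^2/L$, Lemma~\ref{lem:agd} gives
\[
f(\hat x)\le M_{B^2/L}f(x^S)\le M_{\Gamma_S}f(x^S)\le\fs+\eps.
\]

\emph{Rounds.} Each oracle call is one round, so
\[
R\le\sum_{s<S}\Big(7B+6\cdot2^{-s/2}\frac{GD}{\eps}\Big)+3B\le21\frac{GD}{\eps}+7B(S+1).
\]

\emph{Local gradients.} By \eqref{eq:scaling}, $\Phi_\gamma(\xs)-\Phi_\gamma(w_t)\le\gamma G^2/2$. Also $2\gamma A_t\le4\Gamma_s$. So \eqref{eq:potential} with $u=\xs$ and \eqref{eq:params} give
\[
\ns{z_t-\xs}\le\ns{x^s-\xs}+8^{-s}D^2.
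\]
All points of a stage are convex combinations of its $z_t$. Hence every query $y$ of the $S$ stages is within $2D$ of $\xs$, and $\n{\nabla f_i(y)}\le\sqrt n\,G+2LD$.

The vector $x_i+\gamma\nabla f_i(x_i)-y$ is the gradient of $\gamma f_i+\frac12\ns{\cdot-y}$, which is $1$-strongly convex and $(1+\gamma L)$-smooth. Starting from $y$, its norm must be reduced by a factor of at most
\[
\sqrt{\gamma/\delta_s}\,\n{\nabla f_i(y)}\le\frac{8D}{\eps}\left(\sqrt n\,G+2LD\right)\le8\big(\sqrt{nQ}+2Q\big).
\]
Since $\gamma L\le Q$, Nesterov's method for strongly convex functions does this with $\cO(\sqrt{1+\gamma L}\log(2nQ))$ gradients. Finally,
\[
\sum_{s<S}T_s\sqrt{1+\gamma_sL}\le R+\sum_{s<S}\sqrt{8L\Gamma_s}\le R+6\sqrt Q,
\]
and $R=\cO(\sqrt Q)$ when $\max\{B,GD/\eps\}\le\sqrt Q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sc}}
\begin{proof}
Suppose $\n{x-\xs}\le r$. Run one stage of \EnD from $x$ with
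\[
\Gamma=\frac{16}{\mu},\qquad T=\Big\lceil12B+\frac{48G}{\mu r}\Big\rceil,\qquad\gamma=\frac{8\Gamma}{T^2},\qquad\delta=\frac{\mu r^2}{16T}.
\]
Then $B^2\gamma\le1/\mu$ and $\gamma G^2/2\le\mu r^2/32$. As in the previous proof, the output $x^+$ satisfies
\[
\frac\mu4\ns{x^+-\xs}\overset{\eqref{eq:growth}}{\le}M_{1/\mu}f(x^+)-\fs\le\frac{r^2}{2\Gamma}+\frac{\gamma G^2}{2}+T\delta\le\frac{\mu r^2}{8}.
\]
So the bound $r^2$ is halved. Start from $r=D$ and repeat until $r^2\le\eps/\mu$. This takes $\cO(G/\sqrt{\mu\eps}+B\log(e+\mu D^2/\eps))$ rounds. Theorem~\ref{thm:end} with distance bound $\sqrt{\eps/\mu}$ then finishes in $\cO(G/\sqrt{\mu\eps}+B\log(e+L/\mu))$ rounds. Both $\mu D^2/\eps$ and $L/\mu$ are at most $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{Construction.} Take $x^0=0$, $T=R+1$ and $d=mT$, with $m$ chosen below. Split $\R^d$ into $T$ blocks of size $m$. Let $u_1,\dots,u_T$ be independent, with $u_j$ uniform on the unit sphere of block $j$. For $q\in[\frac12,1]$, set
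\[
N=\sum_{j=0}^{R}q^{2j},\qquad b=\frac{D}{\sqrt N},\qquad\delta=\frac{q^Rb}{2(T+1)}.
\]
Define $c_1(x)=\ip{u_1,x}-b$ and $c_j(x)=\ip{u_j-qu_{j-1},x}$ for $2\le j\le T$. The point $\xs=b\sum_jq^{j-1}u_j$ has norm $D$, and every $c_j$ vanishes there.

Let $\mathcal B$ be the closed ball of radius $2D$ around $0$. For $a\in\{1,2\}$, let
\[
C_a=\{x\in\mathcal B:\ |c_j(x)|\le\delta\text{ for all }j\equiv a\ (\mathrm{mod}\ 2)\}.
\]
Half of the clients hold $h(\dist(\cdot,C_1))$, and the others hold $h(\dist(\cdot,C_2))$. In part (b), $h(t)=Lt^2/2$. In part (a), where we may assume $G>0$, $h$ agrees with this quadratic up to $t=G/L$ and continues linearly with slope $G$.

These functions are the Moreau envelopes, with parameter $1/L$, of the indicator of $C_a$ and of $G\dist(\cdot,C_a)$, respectively. So they are convex and $L$-smooth, and they attain their minimum $0$ at $\xs$. Their values, gradients and proximal points at $x$ are determined by $x$ and its projection onto $C_a$.

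For any $x$, let $x'$ be its projection onto $\mathcal B$, and put
\[
\nu_j(x)=\max\{|c_j(x')|-\delta,0\},\qquad\rho(x)^2=\tfrac12\left(\dist(x,C_1)^2+\dist(x,C_2)^2\right).
\]
The gradients of the $c_j$ of one parity are orthogonal and have squared norm at most $2$. Also $\dist(x',C_a)\le\dist(x,C_a)$, since $C_a\subseteq\mathcal B$. Hence $\sum_{j\equiv a}\nu_j(x)^2\le2\dist(x,C_a)^2$, and
\begin{equation}\label{eq:viol}
\n{\nu(x)}\le2\rho(x).
\end{equation}

\emph{One direction per round.} Consider a modified run in which the replies in round $k$ use the larger sets $C_a^k$ that keep only the constraints $j\le k$. Let $k_a\in\{k-1,k\}$ have the parity of $a$. By induction, everything known at the start of round $k$ depends only on the seed and $u_1,\dots,u_{k-1}$. The queries of a client of type $a$ in round $k$, and their projections $\pi$ onto $C_a^k$, then depend only on the seed and $u_1,\dots,u_{k_a}$.

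Since $\n\pi\le2D$, Chebyshev's inequality gives
\[
\mathbb P\big(|\ip{u_j,\pi}|>\delta/2\big)\le\frac{16D^2}{m\delta^2}\qquad\text{for }j>k_a.
\]
The output $\hat x$ is independent of $u_T$, so the same bound holds for $\ip{u_T,\hat x'}$. Take $m\ge32(nKR+1)TD^2/\delta^2$. Then, with probability at least $\frac12$, none of these events occurs.

The constraints omitted from $C_a^k$ have $j\ge k_a+2$, so they involve only directions with index above $k_a$. On the good event, each $\pi$ therefore lies in $C_a$ and is also the projection onto $C_a$. The modified run and the true run then coincide.

\emph{The output.} We have $\sum_{j=1}^Tq^{T-j}c_j(\hat x')=\ip{u_T,\hat x'}-q^Rb$. On the good event, it follows that
\[
\sum_{j=1}^Tq^{T-j}\nu_j(\hat x)\ge q^Rb-(T+1)\delta=\frac{q^Rb}{2}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:viol},
\begin{equation}\label{eq:far}
\rho(\hat x)\ge\frac{q^RD}{4N}\qquad\text{with probability at least }\tfrac12.
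\end{equation}
The expectations below include the randomness of the $u_j$. Each bound therefore holds for some fixed choice of these vectors.

\emph{Part (a).} Take $q=1$, so that $N=R+1$. All local gradients have norm at most $G$, so \eqref{eq:bgd} holds. We have $f\ge\frac12h(\rho)$ and $h(t)\ge\frac12\min\{Lt^2,Gt\}$. Together with \eqref{eq:far}, this proves (a).

\emph{Part (b).} Take $q=1-9/B$. Then $N\le1/(1-q)=B/9$ and $q\ge e^{-18/B}$. Since $f=\frac L2\rho^2$, \eqref{eq:far} gives
\[
\mathbb Ef(\hat x)\ge\frac L4\Big(\frac{9q^RD}{4B}\Big)^2\ge\frac{LD^2}{B^2}e^{-36R/B}.
\]

It remains to bound the diversity at an arbitrary $x$. In the coordinates $\ip{u_j,\cdot}$, the linear part of $(c_1,\dots,c_T)$ is the identity minus $q$ times a shift. Its inverse has norm at most $1/(1-q)=B/9$. So there is a point $x''$ that satisfies all constraints $|c_j|\le\delta$, with
\[
r:=\n{x''-x'}\le\frac B9\n{\nu(x)}\overset{\eqref{eq:viol}}{\le}\frac{2B}{9}\rho(x).
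\]
The point $w=(Dx''+r\xs)/(D+r)$ satisfies the same constraints. From $\n{x''}\le2D+r$ we get $\n w\le2D$ and $\n{w-x''}\le3r$. Thus $w\in C_1\cap C_2$. As $\n{x-x'}\le\rho(x)$,
\[
\n{x-w}\le\rho(x)+4r\le B\rho(x).
\]
Let $\pi_a$ be the projection of $x$ onto $C_a$. Since $w\in C_a$, we have $\ip{x-\pi_a,x-w}\ge\ns{x-\pi_a}$. Averaging gives $\ip{\nabla f(x),x-w}\ge L\rho(x)^2$, and so $B\n{\nabla f(x)}\ge L\rho(x)$. Therefore
\[
\ave\ns{\nabla f_i(x)}=L^2\rho(x)^2\le B^2\ns{\nabla f(x)}.
\]
This is Assumption~\ref{ass:bgd} with $G=0$. It is also Assumption~\ref{ass:adj}, because every $\nabla f_i(\xs)$ is zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\begin{proof}
By Lemma~\ref{lem:agd}, $\AGD(x^0,2/L,\lceil\sqrt{2Q}\rceil)$ applied to $f$ has error at most $\eps$. Together with Theorem~\ref{thm:end}, this gives the upper bound.

Conversely, suppose that $R$ rounds suffice. Apply Theorem~\ref{thm:lower}(b) with $B'=\min\{B,\sqrt Q/2\}\ge18$. Its instance belongs to the class, and $Q/B'^2\ge4$. Hence
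\[
R\ge\frac{B'}{36}\log\frac{Q}{B'^2}=\Omega\Big(\min\Big\{\sqrt Q,\ B\log\Big(e+\frac Q{B^2}\Big)\Big\}\Big).
\]
In particular, $R\ge1$. Part (a) gives $2R\ge R+1\ge\frac1{128}\min\{\sqrt Q,GD/\eps\}$. Adding the two bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ends}}
\begin{proof}
\emph{The routine \texttt{Dual}.} Let $p=\prox_{\Gamma f}(y)$ and $s_i^\circ=\nabla f_i(p)-\nabla f(p)$. We first show that
\begin{equation}\label{eq:dual}
\n{\texttt{Dual}(y,\Gamma,s,T)-p}\le\frac{2\Gamma}{T}\n{s-s^\circ}_{\mathcal V}.
\end{equation}
The functions $F_i=f_i+\ns{\cdot-y}/(2\Gamma)$ are $1/\Gamma$-strongly convex. Hence
\[
\psi(s)=\ave\max_u\{\ip{s_i,u}-F_i(u)\}
\]
is convex and $\Gamma$-smooth on $\mathcal V$. The maximizers are $u_i(s)$, so the gradient of $\psi$ on $\mathcal V$ is $(u_i(s)-\bar u(s))_{i=1}^n$.

Since $\nabla F_i(p)=s_i^\circ$, we have $u_i(s^\circ)=p$. Thus $\psi(s^\circ)=\ave(\ip{s'_i,p}-F_i(p))$ for every $s'\in\mathcal V$. Taking $s'=s^+$, and using strong convexity and then Lemma~\ref{lem:agd},
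\[
\frac{\ns{\bar u(s^+)-p}}{2\Gamma}\le\ave\frac{\ns{u_i(s^+)-p}}{2\Gamma}\le\psi(s^+)-\psi(s^\circ)\le\frac{2\Gamma\ns{s-s^\circ}_{\mathcal V}}{T^2}.
\]
This is \eqref{eq:dual}.

\emph{One pass of the loop.} Suppose that $\n{x-\xs}\le2D$ and $\eta>\eps/(2D)$. Then $L\Gamma_J\le2^{-J}\cdot16Q\le1$. For $j<J$, let
\[
p_j=\prox_{\Gamma_jf}(y_j),\qquad\eta_j=\n{\nabla f(p_j)},\qquad r_j=\n{y_{j+1}-p_j},
\]
and let $\eta_J=\n{\nabla f(y_J)}$.

In call $j$, the vector $s-s^\circ$ is obtained by centering $(\nabla f_i(x)-\nabla f_i(p_j))_{i=1}^n$, and centering does not increase the norm. We add and subtract $\nabla f_i(\xs)$ and apply Assumption~\ref{ass:adj} at $x$ and at $p_j$. This gives $\n{s-s^\circ}_{\mathcal V}\le B(\eta+\eta_j)$. By \eqref{eq:dual},
\begin{equation}\label{eq:rj}
r_j\le\frac{\Gamma_j(\eta+\eta_j)}{24J}.
\end{equation}
For $j+1<J$, the smoothness of the envelope yields
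\[
\eta_{j+1}=\n{\nabla M_{\Gamma_{j+1}}f(y_{j+1})}\le\n{\nabla M_{\Gamma_{j+1}}f(p_j)}+\frac{r_j}{\Gamma_{j+1}}\le\eta_j+\frac{r_j}{\Gamma_{j+1}}.
\]
The resulting bound also holds for $j+1=J$, because $L\le1/\Gamma_J$. With \eqref{eq:rj}, we get
\[
\eta+\eta_{j+1}\le\Big(1+\frac1{12J}\Big)(\eta+\eta_j).
\]
Moreover, $\eta_0\le\n{x-\xs}/\Gamma_0\le\eta/4$. Hence $\eta+\eta_j\le\frac54e^{1/12}\eta\le\frac32\eta$ for all $j\le J$. In particular, $\n{\nabla f(y_J)}\le\eta/2$. Since $\n{p_j-\xs}\le\n{y_j-\xs}$, we also have
\[
\n{y_J-\xs}-\n{x-\xs}\le\sum_{j<J}r_j\le\frac{2\Gamma_0\cdot\frac32\eta}{24J}=\frac DJ.
\]

\emph{All passes.} By induction, $\n{x-\xs}\le2D$ throughout the first $J$ passes. The gradient norm starts at most at $LD$ and is at least halved by each pass. The loop therefore stops within $\lceil\log_2(2Q)\rceil\le J$ passes. At that point, $f(\hat x)-\fs\le2D\n{\nabla f(\hat x)}\le\eps$. The number of rounds is at most $J(J(T+1)+1)+1=\cO(BJ^3)$.
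\end{proof}

\end{document}
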